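\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title[Communication optimality of DGD]{The decentralized gradient descent with extrapolation is communication optimal for convex quadratic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C25, 65K10; Secondary 65B05}
\keywords{Distributed optimization, Gradient descent, Extrapolation, Optimal complexity}

\begin{abstract}
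We study the decentralized gradient descent (DGD)
\begin{equation*}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t))
\end{equation*}
for $L$-smooth costs with a $\mu$-strongly convex average and a symmetric positive semidefinite mixing matrix with spectral gap $\gamma$. Let $\kappa=L/\mu$. For convex quadratic costs, we prove that the unmodified iteration, with a stepsize $a/(t+w)$ tuned to the target accuracy $\ep$, needs only $O(\sqrt{\kappa/\gamma}\,\log(\kappa/(\gamma\ep)))$ rounds if each agent outputs a fixed signed combination of its own iterates, computed in exact arithmetic. For small $\ep$ and large $\kappa$, this matches the lower bound for all black-box decentralized methods. In the same regime, with $\gamma\le 1/2$, the best complexity of the last iterate over all stepsize sequences in $[0,2/L]$ is the square of this bound, namely $\Theta((\kappa/\gamma)\log^2(1/\ep))$. For non-convex and for analytic costs we obtain the error $O(e^{-cT\sqrt{\alpha(0)\mu}})$ after $T$ rounds, under an explicit bound on $\alpha(0)$ and, in the non-quadratic case, after a burn-in. The main tool is a Chebyshev estimate for products of non-commuting contractions which depend analytically on time.
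\end{abstract}

\maketitle

\section{Introduction}

We consider a network of $m$ agents which jointly solve
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^n} f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where agent $i$ has access only to $f_i$. The basic method for this problem is the decentralized gradient descent \cite{NO},
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)).
\end{equation}
One iteration uses one round of communication and one gradient per agent. We work under the following assumptions.

\begin{ass}\label{ass1}
Each $f_i$ is $L$-smooth and $f$ is $\mu$-strongly convex.
\end{ass}

\begin{ass}\label{ass2}
The matrix $W=\{w_{ij}\}$ is symmetric, doubly stochastic and positive semidefinite, and its second largest eigenvalue is at most $1-\gamma$, where $\gamma\in(0,1]$.
\end{ass}

Semidefiniteness can be arranged by passing to $(I+W)/2$. We put $\kappa=L/\mu$ and denote the minimizer of \eqref{prob} by $x_*$. For $\bx=(x_1,\dots,x_m)$ we let $F(\bx)=\sum_i f_i(x_i)$, identify $W$ with $W\otimes I_n$, and set
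\begin{equation*}
K=I-W,\qquad \bx_*=(x_*,\dots,x_*),\qquad \bb=\nabla F(\bx_*),\qquad R=\|\bx(0)-\bx_*\|+\frac{\|\bb\|}{\mu}.
\end{equation*}
An output has \emph{accuracy $\ep$} if its distance to $\bx_*$ is at most $\ep R$. The letter $C$ denotes absolute constants.

The iteration \eqref{dgd} is a unit gradient step for $G_{\alpha(t)}$, where
\begin{equation*}
G_\alpha(\bx)=\alpha F(\bx)+\tfrac12\langle \bx,K\bx\rangle .
\end{equation*}
With a constant stepsize $\alpha$, it converges linearly to an $O(\alpha)$-neighborhood of $x_*$ when the local costs are convex \cite{YLY}. With a suitable stepsize $a/(t+w)^p$, $0<p\le1$, it converges to $x_*$ at the rate $O(t^{-p})$ \cite{CK}. Choi \cite{Ch} related the range of stable stepsizes to the convexity of $G_\alpha$. Up to the normalization of $G_\alpha$, his result reads as follows.

\begin{thm}[\cite{Ch}]\label{thm-choi}
Suppose that $G_{\alpha_0}$ is strongly convex and $\alpha(t)$ is non-increasing with $\alpha(0)\le\min\{(1+\lambda_{\min}(W))/L,\ \alpha_0\}$. Then the sequence $\{\bx(t)\}$ is bounded.
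\end{thm}

The motivation given in \cite{Ch} is that a large stable stepsize should make the method fast. However, a large stepsize also creates a large bias, and the known ways to obtain fast and exact convergence change the algorithm. They add consensus rounds \cite{BBKW} or a correction variable \cite{SLWY,NOS}. The optimal methods add momentum as well \cite{SBBLM,KSR,YLZZ}. The benchmark is the following lower bound. It concerns black-box procedures, in which an agent may form any linear combination of the vectors it has stored, computed as gradients, or received.

\begin{thm}[{\cite[Theorem 2 and Corollary 2]{SBBLM}}]\label{thm-scaman}
For every $\gamma\in(0,1]$ and all large $\kappa$, there are a network with spectral gap $\gamma$ and $\mu$-strongly convex, $L$-smooth quadratic costs on $\ell^2$ for which every black-box procedure needs $\Omega(\sqrt{\kappa/\gamma}\,\log(1/\ep))$ communication rounds to reach precision $\ep$, as $\ep\to0$.
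\end{thm}

This leads to two questions about the iteration \eqref{dgd} itself.

\medskip
\noindent\textbf{Question 1:} \emph{How fast can the iterates approach $x_*$ with the best choice of stable stepsizes?}

\medskip
\noindent\textbf{Question 2:} \emph{Can an agent recover $x_*$ from its own iterates as fast as Theorem \ref{thm-scaman} allows?}

\medskip
The answer to the first question is far from the benchmark.

\begin{thm}\label{thm-last}
Let $\kappa\ge16$ and $\gamma\le1/2$.
\begin{enumerate}
\item There is a problem with $m=2$, $n=1$, convex quadratic costs and $R\le3$, satisfying Assumptions \ref{ass1} and \ref{ass2}, with the following property. For every sequence $\alpha(t)\in[0,2/L]$, every convex combination $y$ of $x_2(0),\dots,x_2(T)$ satisfies
\begin{equation*}
|y-x_*|\ge\frac{1}{7\kappa^2}\exp\Big(-20\sqrt{\gamma T/\kappa}\Big).
\end{equation*}
\item For $\ep\in(0,1)$ there are a sequence $\alpha(t)\in\{0,1/L\}$ and a time $T\le C\frac{\kappa}{\gamma}\log\frac{6}{\ep}\log\frac{8\kappa}{\ep}$ such that $\bx(T)$ has accuracy $\ep$ for every problem satisfying Assumptions \ref{ass1} and \ref{ass2}.
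\end{enumerate}
In particular, for $\ep\le\kappa^{-4}$ the best worst-case complexity of the last iterate with stepsizes in $[0,2/L]$ is $\Theta((\kappa/\gamma)\log^2(1/\ep))$.
\end{thm}

The second question has a positive answer for convex quadratic costs. To state a result which covers other costs as well, we need one more assumption and a definition.

\begin{ass}\label{ass3}
There is $r\in(0,\infty]$ such that, for each $i$ and $\|y\|<r$,
\begin{equation*}
\nabla f_i(x_*+y)=\nabla f_i(x_*)+\nabla^2f_i(x_*)y+\sum_{j\ge2}F_{i,j}\,y^{\otimes j},
\end{equation*}
where the symmetric linear maps $F_{i,j}:(\mathbb{R}^n)^{\otimes j}\to\mathbb{R}^n$ have operator norm at most $Lr^{1-j}$.
\end{ass}

This holds for some $r>0$ whenever the costs are real analytic near $x_*$. Quadratic costs correspond to $r=\infty$.

\begin{defn}
A number $\alpha_0\in(0,\gamma/L]$ is \emph{admissible} if either
\begin{equation*}
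\text{(a)}\ \ G_{\alpha_0}\text{ is convex},\qquad\text{or}\qquad\text{(b)}\ \ \alpha_0\le\frac{\gamma\mu}{4L^2}.
\end{equation*}
For such $\alpha_0$ we put
\begin{equation*}
\alpha_*=\alpha_0\min\Big\{1,\ \Big(\frac{\mu r}{\kappa\|\bb\|}\Big)^2\Big\},
\end{equation*}
with $\alpha_*=\alpha_0$ if $r=\infty$ or $\bb=0$.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm-main}
Suppose that Assumptions \ref{ass1}--\ref{ass3} hold, $\alpha_0$ is admissible, and $0<\alpha\le10^{-10}\alpha_*$. For an integer $k\ge1$ set
\begin{equation}\label{param}
\ell=\Big\lceil\frac{500}{\alpha\mu}\Big\rceil,\qquad w=2^{12}k\ell,\qquad d=\lceil11k\sqrt{\ell}\,\rceil,\qquad T=2d\le\frac{Ck}{\sqrt{\alpha\mu}},
\end{equation}
and run \eqref{dgd} with $\alpha(t)=\alpha w/(t+w)$. Then the real numbers $c_0,\dots,c_T$ defined in \eqref{weights}, which depend only on $k$ and $\ell$, satisfy
\begin{equation*}
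\Big\|\sum_{t=0}^Tc_t\,\bx(t)-\bx_*\Big\|\le C(\alpha\mu)^{-5}\,2^{-k}R .
\end{equation*}
This holds for all $k\ge1$ if the costs are quadratic, and for $k\ge C(\alpha\mu)^{-1/2}\log\frac{1+R/r}{\alpha\mu}$ in general.
\end{thm}

Agent $i$ obtains its output by accumulating the sum $\sum_tc_tx_i(t)$. This sum is never transmitted and never enters the iteration. If each $f_i$ is convex, then $\alpha_0=\gamma/L$ is admissible, and we get the following consequence.

\begin{cor}\label{cor}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, the costs are quadratic, and $\ep\in(0,1/2)$. For any admissible $\alpha_0$, the output of Theorem \ref{thm-main} with $\alpha=10^{-10}\alpha_0$ and a suitable $k$ has accuracy $\ep$ after $O((\alpha_0\mu)^{-1/2}\log\frac{1}{\alpha_0\mu\ep})$ rounds. In particular, the number of rounds is
\begin{equation*}
O\Big(\sqrt{\frac{\kappa}{\gamma}}\,\log\frac{\kappa}{\gamma\ep}\Big)\ \text{ if each $f_i$ is convex},\qquad O\Big(\frac{\kappa}{\sqrt\gamma}\,\log\frac{\kappa}{\gamma\ep}\Big)\ \text{ in general}.
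\end{equation*}
\end{cor}

For quadratic costs our proofs apply equally in $\ell^2$. The first bound therefore matches Theorem \ref{thm-scaman} for small $\ep$, and it is the square root of the complexity in Theorem \ref{thm-last}. For convex analytic costs with $\|\bb\|\le\mu r/\kappa$, the same bound holds up to an additive term independent of $\ep$. For non-convex quadratic costs, the convexity threshold $\alpha_0$ of Theorem \ref{thm-choi}, capped at $\gamma/L$, controls the rate as well as the stability. Table \ref{table} compares the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
& Method and output & Stepsize & Rounds\\ \hline
\cite{YLY,CK} & DGD, last iterate & non-increasing & $\widetilde O(1/\ep)$\\ \hline
\cite{VMD} & DGD, two-point extrapolation & two constant runs & $\widetilde O(1/\sqrt{\ep})$\\ \hline
Theorem \ref{thm-last} & DGD, last iterate & best in $[0,2/L]$ & $\Theta(\frac{\kappa}{\gamma}\log^2\frac1\ep)$\\ \hline
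Corollary \ref{cor} & DGD, weights \eqref{weights} & $a/(t+w)$ & $O(\sqrt{\kappa/\gamma}\log\frac1\ep)$\\ \hline
\cite{SBBLM} & any black-box method & & $\Omega(\sqrt{\kappa/\gamma}\log\frac1\ep)$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Complexity for strongly convex quadratic costs and small $\ep$. The first two rows show only the dependence on $\ep$.}\label{table}
\end{table}

The closest earlier work is that of Versini, Mangold and Dieuleveut \cite{VMD}. They use Richardson--Romberg extrapolation to remove the first-order bias of the adapt-then-combine form of DGD; see also \cite{Bach,MDDSM}. Linear combinations of iterates are used to accelerate centralized gradient descent in \cite{SAB}. The stepsizes in Theorem \ref{thm-last}(2) implement the multi-consensus idea of \cite{BBKW}. We are not aware of an earlier accelerated rate of exact convergence for the iteration \eqref{dgd} itself.

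The proof of Theorem \ref{thm-main} has two steps. In \cite{Ch}, the iterates are compared with the minimizer of $G_{\alpha(t)}$, which is shown to be locally Lipschitz in the stepsize. We compare them instead with a polynomial in $\alpha(t)$, up to an exponentially small error. Extrapolating this polynomial to zero recovers $\bx_*$, but it requires iterates at times of order $k/(\alpha\mu)$. The second step predicts these late iterates from the first $O(k/\sqrt{\alpha\mu})$ ones.

For powers of a single self-adjoint contraction, such a prediction follows from the Chebyshev expansion of $z^u$ \cite{Car,SV}. Here the iteration matrices change with time and do not commute, so the spectral theorem does not apply. The following estimate replaces it. We write $\sT_j$ and $\sU_j$ for the Chebyshev polynomials of the first and second kind.

\begin{thm}\label{thm-ff}
Let $\nu>0$. Let $M$, $E$ and $O$ be holomorphic functions on the unit disk, whose values are bounded operators on a complex Hilbert space (the values of $O$ may map into a second Hilbert space). Assume that
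\begin{equation*}
\|M(s)\|\le1,\qquad M(0)=M(0)^*,\qquad \|E(s)\|\le\nu^{-2},\qquad\|O(s)\|\le1.
\end{equation*}
Suppose that $v_{t+1}=(M(t/\nu)+E(t/\nu))v_t$ for $0\le t<\nu/4$. For a polynomial $p=\sum_tp_tz^t$ put $\Lambda_O(p)=\sum_tp_tO(t/\nu)v_t$. Then
\begin{equation*}
\|\Lambda_O(\sT_h)\|\le4e^{32h^2/\nu}\|v_0\|\qquad\text{for all integers }0\le h\le\nu/4.
\end{equation*}
\end{thm}

We point out the limits of these results. The weights $c_t$ can be exponentially large in $T$ and the constants are not optimized, so Theorem \ref{thm-main} is a statement about complexity in exact arithmetic. Optimality refers to communication, and not to the number of gradients. We do not claim that the bound for non-convex costs is sharp; methods which modify the iteration do better there \cite{YLZZ}. Theorem \ref{thm-last} does not cover negative stepsizes or stepsizes above $2/L$.

Section \ref{sec-2} collects the consequences of admissibility, and Section \ref{sec-3} constructs the polynomial approximation of the trajectory. Theorem \ref{thm-ff} is proved in Section \ref{sec-4}, Theorem \ref{thm-main} in Section \ref{sec-5}, and Theorem \ref{thm-last} in Section \ref{sec-6}.

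\section{Properties of an admissible stepsize}\label{sec-2}

Our weights will sum to one, so we may translate and assume from now on that $x_*=0$. Let $P$ be the orthogonal projection onto the consensus space $\ker K$, and let $A=\nabla^2F(0)$. Then $P\bb=0$, $\|A\|\le L$ and $PAP\succeq\mu P$. For a vector $\bx$ we write $p=P\bx$, $q=\bx-p$ and $\Delta=\langle\bx,K\bx\rangle$, so that
\begin{equation}\label{gap}
\Delta\ge\gamma\|q\|^2\ge\alpha_0L\|q\|^2 .
\end{equation}

\begin{lem}\label{lem-global}
Let $\alpha_0$ be admissible. Then $K+\alpha_0A\succeq0$. If $\alpha\le\alpha_0/8$ and $\alpha(t)=\alpha w/(t+w)$, then
\begin{equation*}
\|\bx(t)\|\le e^{-\alpha\mu t/32}\|\bx(0)\|+8\sqrt{\frac{\alpha}{\alpha_0}}\,\frac{\|\bb\|}{\mu}\qquad\text{for }0\le t\le w.
\end{equation*}
\end{lem}

\begin{proof}
Let $0<\eta\le\alpha_0/8$, $v(\bx)=\nabla F(\bx)-\bb$ and $u=K\bx+\eta v(\bx)$. We claim that
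\begin{equation}\label{coer}
2\langle\bx,u\rangle-\tfrac43\|u\|^2\ge\tfrac18\eta\mu\|\bx\|^2+\tfrac14\Delta .
\end{equation}

In case (a), the inequality $K+\alpha_0A\succeq0$ is clear, and the function
\begin{equation*}
\phi(\bx)=F(\bx)-F(0)-\langle\bb,\bx\rangle+\frac{\Delta}{2\alpha_0}
\end{equation*}
is convex. Since $p/2$ is the midpoint of $\bx$ and $-q$, we get from \eqref{gap} that
\begin{equation*}
\frac\mu4\|p\|^2\le2\phi(p/2)\le\phi(\bx)+\phi(-q)\le\langle\bx,\nabla\phi(\bx)\rangle+\frac{\Delta}{\alpha_0}.
\end{equation*}
We have $u=\eta\nabla\phi(\bx)+(1-\eta/\alpha_0)K\bx$, and therefore
\begin{equation*}
\langle\bx,u\rangle\ge\tfrac14\eta\mu\|p\|^2+\tfrac34\Delta\ge\tfrac14\eta\mu\|\bx\|^2+\tfrac12\Delta.
\end{equation*}
Moreover, $u$ is the gradient of a convex $\frac98$-smooth function minimized at $0$. Thus $\|u\|^2\le\frac98\langle\bx,u\rangle$, and \eqref{coer} follows.

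In case (b), we split $\langle\bx,v(\bx)\rangle=\langle p,v(p)\rangle+\langle q,v(p)\rangle+\langle\bx,v(\bx)-v(p)\rangle$ to find
\begin{equation*}
\langle\bx,v(\bx)\rangle\ge\mu\|p\|^2-2L\|\bx\|\|q\|\ge\frac\mu2\|\bx\|^2-\frac{3L^2}{\mu}\|q\|^2\ge\frac\mu2\|\bx\|^2-\frac{\Delta}{\alpha_0}.
\end{equation*}
Letting $\bx\to0$ along rays gives $K+\alpha_0A\succeq0$. We also obtain $\langle\bx,u\rangle\ge\frac12\eta\mu\|\bx\|^2+\frac78\Delta$. Since
\begin{equation*}
\|u\|^2\le\tfrac98\Delta+9\eta^2L^2\|\bx\|^2\le\tfrac98\Delta+\tfrac9{32}\eta\mu\|\bx\|^2,
\end{equation*}
we again get \eqref{coer}.

One step of \eqref{dgd} maps $\bx$ to $\bx-u-\eta\bb$. By \eqref{coer} and $P\bb=0$,
\begin{equation*}
\begin{split}
\|\bx-u-\eta\bb\|^2&\le\|\bx\|^2-2\langle\bx,u\rangle+2\eta\|\bb\|\|q\|+\tfrac43\|u\|^2+4\eta^2\|\bb\|^2\\
&\le\Big(1-\frac{\eta\mu}{8}\Big)\|\bx\|^2+\frac{8\eta^2\|\bb\|^2}{\gamma}.
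\end{split}
\end{equation*}
We iterate this with $\eta=\alpha(t)\in[\alpha/2,\alpha]$ and obtain
\begin{equation*}
\|\bx(t)\|^2\le e^{-\alpha\mu t/16}\|\bx(0)\|^2+\frac{64\alpha\|\bb\|^2}{\gamma\mu}.
\end{equation*}
The lemma follows because $\gamma\ge\alpha_0\mu$.
\end{proof}

Next we study the Hessian $H(\eta)=K+\eta A$ of $G_\eta$ at the origin, including for complex $\eta$.

\begin{lem}\label{lem-hess}
Let $\alpha_0$ be admissible.
\begin{enumerate}
\item For $0<\eta\le\alpha_0/8$ we have $\frac19\eta\mu I\preceq H(\eta)\preceq\frac98I$. Also, for complex $\theta$ with $|\theta|\le\frac1{15}$,
\begin{equation*}
\|W-(1+\theta)\eta A\|\le1-\frac{\eta\mu}{36}.
\end{equation*}
\item There is a real power series $\cR(\eta)=\sum_{j\ge0}\cR_j\eta^j$ such that $H(\eta)\cR(\eta)=\eta I$ and
\begin{equation*}
\cR_0\bb=0,\qquad\|\cR_0\|\le\frac9\mu,\qquad\|\cR_j\|\le\frac{27}{\mu\alpha_0^j}\quad(j\ge1).
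\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
Put $N=A+2K/\alpha_0$ and $\|\bx\|_N^2=\langle\bx,N\bx\rangle$. Lemma \ref{lem-global} gives $N\succeq K/\alpha_0$ and $N\succeq\pm A$. By \eqref{gap},
\begin{equation}\label{qN}
\|q\|_N^2\le3\Delta/\alpha_0\le3\|\bx\|_N^2 .
\end{equation}
Hence $\mu\|p\|^2\le\|p\|_N^2\le(1+\sqrt3)^2\|\bx\|_N^2$. As $\mu\|q\|^2\le\Delta/\alpha_0\le\|\bx\|_N^2$, we conclude that $N\succeq\frac\mu9I$.

(1) The bounds on $H=H(\eta)$ follow from $H\succeq\eta N$ and $\eta L\le\frac18$. Since $H\succeq\pm\eta A$, we may write $\eta A=H^{1/2}ZH^{1/2}$ with $\|Z\|\le1$. Then
\begin{equation*}
W-(1+\theta)\eta A=I-H^{1/2}(I+\theta Z)H^{1/2}.
\end{equation*}
For a unit vector $\bx$, the squared norm of its image under this operator is at most
\begin{equation*}
1-\Big(2\cdot\frac{14}{15}-\frac98\Big(\frac{16}{15}\Big)^2\Big)\|H^{1/2}\bx\|^2\le1-\frac{\eta\mu}{18}.
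\end{equation*}

(2) Let $\widetilde K=\alpha_0^{-1}N^{-1/2}KN^{-1/2}$, so that $0\preceq\widetilde K\preceq I$ and $\ker\widetilde K=N^{1/2}\ker K$. If $N^{1/2}\bx$ is orthogonal to this kernel, then $\|\bx\|_N^2\le\|q\|_N^2\le3\Delta/\alpha_0$ by \eqref{qN}. Thus the spectrum of $\widetilde K$ lies in $\{0\}\cup[\frac13,1]$. For small $\eta\ne0$ we have
\begin{equation*}
\eta H(\eta)^{-1}=N^{-1/2}\,\eta\big(\eta+(\alpha_0-2\eta)\widetilde K\big)^{-1}N^{-1/2}.
\end{equation*}
The function $\eta/(\eta+(\alpha_0-2\eta)\lambda)$ equals $1$ for $\lambda=0$. For $\lambda\in[\frac13,1]$ it equals
\begin{equation*}
\frac1\lambda\sum_{j\ge1}\Big(2-\frac1\lambda\Big)^{j-1}\Big(\frac\eta{\alpha_0}\Big)^j,\qquad\text{where }\Big|2-\frac1\lambda\Big|\le1 .
\end{equation*}
This gives the norm bounds. Finally, $\cR_0$ is symmetric with range $\ker K$, and so $\cR_0\bb=0$.
\end{proof}

\section{Approximation of the trajectory by a polynomial in the stepsize}\label{sec-3}

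In this section the parameters are those of Theorem \ref{thm-main}. We put
\begin{equation*}
a=\alpha w,\qquad\rho=10^{-5}\alpha_*,\qquad r_0=\frac{r}{300\kappa},\qquad\sigma(\eta)=\frac{\eta}{1+\eta/a},
\end{equation*}
so that $\alpha(t+1)=\sigma(\alpha(t))$. By Assumption \ref{ass3}, for $\|\bx\|<r$ we have
\begin{equation*}
\nabla F(\bx)=\bb+A\bx+g(\bx),\qquad g(\bx)=\sum_{j\ge2}F_j\bx^{\otimes j},\qquad\|F_j\|\le Lr^{1-j}.
\end{equation*}
The series defines $g$ for complex vectors as well. On the ball of radius $r_0$ its Lipschitz constant is at most
\begin{equation}\label{lip}
L\sum_{j\ge2}j(r_0/r)^{j-1}\le\frac{\mu}{100}.
\end{equation}
For a power series $\chi=\sum_j\chi_j\eta^j$ we use the norm $\|\chi\|_\rho=\sum_j\|\chi_j\|\rho^j$. It is submultiplicative, so \eqref{lip} also bounds the Lipschitz constant of $\chi\mapsto g(\chi)$ on the set $\|\chi\|_\rho\le r_0$.

The next lemma solves the invariance equation of \eqref{dgd} up to a high order. Truncations of this kind are classical in the theory of slow manifolds and averaging \cite{Nei}.

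\begin{lem}\label{lem-poly}
There are a real polynomial $\chi$ of degree at most $k$ with $\chi(0)=0$, and a real power series $\omega$ containing only powers $\eta^j$ with $j>k$, such that
\begin{equation*}
\|\chi\|_\rho+\|\omega\|_\rho\le\min\{R,r_0\}
\end{equation*}
and
\begin{equation}\label{inv}
\chi(\sigma(\eta))=W\chi(\eta)-\eta\nabla F(\chi(\eta))+H(\eta)\omega(\eta)\qquad(|\eta|\le\rho).
\end{equation}
\end{lem}

\begin{proof}
Let $B=72\rho\|\bb\|/(\alpha_0\mu)$. The definition of $\alpha_*$ gives
\begin{equation*}
B\le10^{-3}\min\{\|\bb\|/\mu,\ r/\kappa\}\le\min\{R,r_0\}.
\end{equation*}
By Lemma \ref{lem-hess}(2), we have $\|\cR\|_\rho\le18/\mu$ and $\|\cR\bb\|_\rho\le B/2$.

Define $\mathcal D\chi=(\chi\circ\sigma-\chi)/\eta$. We have $k\le a\mu/200$ by \eqref{param}. Hence, for $j\le k$,
\begin{equation*}
\|\mathcal D\eta^j\|_\rho=\rho^{j-1}\big((1-\rho/a)^{-j}-1\big)\le\frac{2j}{a}\rho^j\le\frac{\mu}{100}\rho^j .
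\end{equation*}
Let $\mathcal B$ be the set of real polynomials $\chi$ of degree at most $k$ with $\chi(0)=0$ and $\|\chi\|_\rho\le B$. For $\chi\in\mathcal B$ put
\begin{equation*}
\zeta[\chi]=\cR\cdot\big(\bb+g(\chi)+\mathcal D\chi\big).
\end{equation*}
This series has no constant term. The map $\chi\mapsto\zeta[\chi]$ has Lipschitz constant at most $\frac{18}{\mu}\cdot\frac{2\mu}{100}<\frac12$, and so $\|\zeta[\chi]\|_\rho\le B$.

It follows that the map which sends $\chi$ to the truncation of $-\zeta[\chi]$ at degree $k$ is a contraction of $\mathcal B$. Let $\chi$ be its fixed point and let $\omega=\chi+\zeta[\chi]$. Then $\omega$ is the tail of $\zeta[\chi]$, so $\|\chi\|_\rho+\|\omega\|_\rho=\|\zeta[\chi]\|_\rho\le B$. Multiplying $\omega=\chi+\zeta[\chi]$ by $H(\eta)$ gives \eqref{inv}.
\end{proof}

We set $e_t=\bx(t)-\chi(\alpha(t))$. Subtracting \eqref{inv} from \eqref{dgd}, we find
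\begin{equation}\label{err}
e_{t+1}=We_t-\eta\big(\nabla F(\chi(\eta)+e_t)-\nabla F(\chi(\eta))\big)-H(\eta)\omega(\eta),\qquad\eta=\alpha(t).
\end{equation}

\begin{lem}\label{lem-track}
Let $t_1=\lceil32(\alpha\mu)^{-1}\log\max\{1,2R/r_0\}\rceil$, which is zero for quadratic costs. Then
\begin{equation*}
\|e_t\|\le3R\,e^{-\alpha\mu(t-t_1)/20}+3R\cdot10^{-5k}\qquad\text{for }t_1\le t\le w.
\end{equation*}
\end{lem}

\begin{proof}
Lemma \ref{lem-global} and $\alpha\le10^{-10}\alpha_*$ give $\|\bx(t)\|\le\min\{2R,r_0\}$ for $t_1\le t\le w$. Put $\omega^t=\omega(\alpha(t))$ and $\Omega=10^{-5k}R$. Since $\alpha(t)$ decreases and $\alpha/\rho\le10^{-5}$, both $\sup_t\|\omega^t\|$ and $\sum_t\|\omega^{t+1}-\omega^t\|$ are at most $\Omega$.

Let $\tilde e_t=e_t+\omega^t$. Then \eqref{err} becomes
\begin{equation*}
\tilde e_{t+1}=(I-H(\eta))\tilde e_t-\eta\big(g(\bx(t))-g(\chi(\eta))\big)+\omega^{t+1}-\omega^t .
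\end{equation*}
By Lemma \ref{lem-hess}(1) and \eqref{lip},
\begin{equation*}
\|\tilde e_{t+1}\|\le\Big(1-\frac{\eta\mu}{10}\Big)\|\tilde e_t\|+\frac{\eta\mu}{100}\Omega+\|\omega^{t+1}-\omega^t\|.
\end{equation*}
We have $\|\tilde e_{t_1}\|\le3R$ and $\eta\ge\alpha/2$. Therefore $\|\tilde e_t\|\le3Re^{-\alpha\mu(t-t_1)/20}+2\Omega$, which implies the claim.
\end{proof}

\section{Fast-forwarding property}\label{sec-4}

This section is independent of the previous ones. The Chebyshev combinations of the vectors $v_t$ satisfy a discrete wave equation, forced by the variation of $M$. The point of the proof is that the forcing carries a factor $(I-M(0)^2)^{1/2}$ on each side, and these factors compensate for the growth of the wave propagator.

\begin{proof}[Proof of Theorem \ref{thm-ff}]
The case $h=0$ is trivial, so let $h\ge1$. Write $M_l$, $E_l$, $O_l$ for the Taylor coefficients. Cauchy's estimate gives $\|E_l\|\le\nu^{-2}$ and $\|O_l\|\le1$. By the spectral theorem we may write $M_0=\cos\Phi$ with $0\preceq\Phi\preceq\pi I$, and we put $D=\sin\Phi=(I-M_0^2)^{1/2}$.

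\emph{Step 1: factorization of the coefficients.} We show that
\begin{equation}\label{fact}
M_l=DZ_lD\quad\text{with}\quad\|Z_l\|\le1\qquad(l\ge1).
\end{equation}
This is a standard property of contractive analytic functions, and we include the argument. Parseval's identity for $M(s)(x+s^lx')$ yields
\begin{equation*}
\|M_0x\|^2+\|M_lx+M_0x'\|^2\le\|x\|^2+\|x'\|^2.
\end{equation*}
We take $x'=M_0y$ and use $2\operatorname{Re}\langle\xi,y\rangle\le\|\xi\|^2+\|y\|^2$ with $\xi=M_lx+M_0x'$. This gives $2\operatorname{Re}\langle M_lx,y\rangle\le\|Dx\|^2+\|Dy\|^2$. By scaling, $|\langle M_lx,y\rangle|\le\|Dx\|\|Dy\|$, which is \eqref{fact}.

\emph{Step 2: the wave equation.} Put $\Lambda(p)=\sum_tp_tv_t$ and $\vartheta=\nu^{-1}z\frac{d}{dz}$. The recursion for $v_t$ says that
\begin{equation}\label{rel}
\Lambda(zp)=\sum_{l\ge0}(M_l+E_l)\Lambda(\vartheta^lp)\qquad(\deg p<h).
\end{equation}
For $j\ge1$ we have
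\begin{equation}\label{deriv}
\vartheta\sT_j=\frac j\nu\,z\sU_{j-1},\qquad z\sU_{j-1}=\sT_j+2\sT_{j-2}+2\sT_{j-4}+\cdots,
\end{equation}
where the sum ends at $\sT_1$ or $\sT_0$, and $\sT_0$ is counted only once. Let $S$ be the lower triangular matrix defined by $\vartheta\sT_j=\sum_iS_{ji}\sT_i$ for $0\le j\le h$. Set
\begin{equation*}
y_j=\Lambda(\sT_j),\qquad\tilde y_j=D\Lambda(z\sU_{j-1}),\qquad\tilde y_0=0,
\end{equation*}
and
\begin{equation*}
\varphi_j=\sum_{l\ge1}Z_lD(S^ly)_j,\qquad\psi_j=\sum_{l\ge0}E_l(S^ly)_j .
\end{equation*}
By \eqref{fact} and \eqref{rel}, we have $y_1=M_0y_0+D\varphi_0+\psi_0$ and
\begin{equation*}
y_{j+1}+y_{j-1}=2M_0y_j+2(D\varphi_j+\psi_j)\qquad(1\le j<h).
\end{equation*}
With $n_0=1$ and $n_i=2$ for $i\ge1$, the solution is
\begin{equation*}
y_j=\sT_j(M_0)v_0+\sum_{i<j}n_i\,\sU_{j-i-1}(M_0)(D\varphi_i+\psi_i).
\end{equation*}
Combining this with \eqref{deriv}, we get
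\begin{equation*}
\tilde y_j=DM_0\sU_{j-1}(M_0)v_0+\sum_{i<j}n_i\,D\sV_{j-i}(M_0)(D\varphi_i+\psi_i),
\end{equation*}
where $\sV_i=\sU_{i-1}+2\sU_{i-3}+2\sU_{i-5}+\cdots$ is summed over nonnegative indices.

Now $D\sU_{i-1}(M_0)=\sin i\Phi$, and hence
\begin{equation*}
\|D\sU_{i-1}(M_0)\|\le1,\qquad\|\sU_{i-1}(M_0)\|\le i,\qquad\|D\sV_i(M_0)\|\le i .
\end{equation*}
The identity $2\sin\Phi\sin j\Phi=\cos(j-1)\Phi-\cos(j+1)\Phi$ makes the sum defining $D\sV_i(M_0)D$ telescope after its first term, so that $\|D\sV_i(M_0)D\|\le3$. We arrive at
\begin{equation}\label{duh}
\max\{\|y_j\|,\|\tilde y_j\|\}\le\|v_0\|+\sum_{i<j}\big(6\|\varphi_i\|+2(j-i)\|\psi_i\|\big).
\end{equation}

\emph{Step 3: a weighted estimate.} Let $\delta=32h/\nu$. We use the norm $|y|=\max_{j\le h}e^{-\delta j}\|y_j\|$ and put $Y=\max\{|y|,|\tilde y|\}$. By \eqref{deriv}, the operator norm of $S$ with respect to $|\cdot|$ is at most
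\begin{equation*}
\frac h\nu\Big(1+2\sum_{i\ge1}e^{-2\delta i}\Big)\le\frac h\nu\Big(1+\frac1\delta\Big)\le\frac12 .
\end{equation*}
Since $D(Sy)_j=(j/\nu)\tilde y_j$, it follows that $|\varphi|\le2hY/\nu$ and $|\psi|\le2Y/\nu^2$. We insert these bounds into \eqref{duh} and use $\sum_{i\ge1}e^{-\delta i}\le\delta^{-1}$ and $\sum_{i\ge1}ie^{-\delta i}\le\delta^{-2}$. The result is
\begin{equation*}
Y\le\|v_0\|+\Big(\frac{12h}{\nu\delta}+\frac{4}{\nu^2\delta^2}\Big)Y\le\|v_0\|+\frac Y2 .
\end{equation*}
Thus $Y\le2\|v_0\|$. Finally, $\Lambda_O(\sT_h)=\sum_lO_l(S^ly)_h$ has norm at most $2e^{\delta h}Y$.
\end{proof}

Let $\pi_{u,j}$ be the probability that a simple random walk on $\mathbb Z$ is at distance $j$ from its starting point after $u$ steps. Expanding $(\cos\phi)^u$ gives $z^u=\sum_{j\le u}\pi_{u,j}\sT_j(z)$, as in \cite{Car}. We define
\begin{equation}\label{trunc}
p_{u,d}(z)=\sum_{j\le d}\pi_{u,j}\sT_j(z)+\sum_{j>d}\pi_{u,j}.
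\end{equation}
This polynomial has degree at most $d$ and satisfies $p_{u,d}(1)=1$.

\begin{lem}\label{lem-pred}
In the setting of Theorem \ref{thm-ff}, for $1\le u\le\nu/128$ we have
\begin{equation*}
\|O(u/\nu)v_u-\Lambda_O(p_{u,d})\|\le16u\,e^{-d^2/(4u)}\|v_0\|.
\end{equation*}
\end{lem}

\begin{proof}
The vector on the left is $\sum_{d<j\le u}\pi_{u,j}\Lambda_O(\sT_j-\sT_0)$. Hoeffding's inequality gives $\pi_{u,j}\le2e^{-j^2/(2u)}$. Theorem \ref{thm-ff} gives $\|\Lambda_O(\sT_j-\sT_0)\|\le8e^{j^2/(4u)}\|v_0\|$. We sum over at most $u$ values of $j$.
\end{proof}

\section{Convergence property}\label{sec-5}

We first define the weights. With $J=2^{12}$, put
\begin{equation*}
\tau_j=(k+j)\ell,\qquad\lambda_j=\frac{(-1)^{k-j}\,((J+1)k+j)^k}{j!\,(k-j)!}\qquad(0\le j\le k).
\end{equation*}
These are the classical coefficients for extrapolation in $1/t$ \cite{Sal}. We have $\alpha(\tau_j)=a\ell^{-1}/((J+1)k+j)$. The $k$-th difference of a monic polynomial of degree $k$ is $k!$, and that of a polynomial of lower degree is zero. Hence
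\begin{equation}\label{rich}
\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\alpha(\tau_j)^i=0\quad(1\le i\le k).
\end{equation}
Also, using $k!\ge(k/e)^k$,
\begin{equation}\label{amp}
\sum_j|\lambda_j|\le(2e(J+2))^k\le25000^k .
\end{equation}
Since $\ell\ge5\cdot10^{12}$, we have $d\le k\ell/2$. The weights $c_t$ are defined by
\begin{equation}\label{weights}
\sum_{t=0}^{T}c_tz^t=z^d\sum_{j=0}^k\lambda_j\,p_{\tau_j-d,\,d}(z),
\end{equation}
with $p_{u,d}$ as in \eqref{trunc}. They sum to one.

\begin{proof}[Proof of Theorem \ref{thm-main}]
We may assume that $R>0$. Let $\Theta=\min\{4w^4R,\ r/(2w^4)\}$. We first check that
\begin{equation}\label{cond}
t_1\le d,\qquad4w^4R\,2^{-k}\le\Theta,\qquad\|e_t\|\le\Theta/2\quad(d\le t\le w).
\end{equation}
For quadratic costs we have $t_1=0$ and $\Theta=4w^4R$, so \eqref{cond} follows from Lemma \ref{lem-track} for every $k$.

In general, $600\kappa\le1/(\alpha\mu)$ gives $t_1\le C(\alpha\mu)^{-1}\log\frac{1+R/r}{\alpha\mu}$. The assumed lower bound on $k$ then implies $d\ge2t_1$, and Lemma \ref{lem-track} yields $\|e_t\|\le6R\,e^{-k\sqrt{\alpha\mu}}$ for $d\le t\le w$. As $w\le Ck/(\alpha\mu)$, the same lower bound on $k$, with a sufficiently large absolute constant, gives $24w^8e^{-k\sqrt{\alpha\mu}}\le r/R$. This proves \eqref{cond}.

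\emph{Step 1: extrapolation.} By \eqref{rich}, we have $\sum_j\lambda_j\chi(\alpha(\tau_j))=\chi(0)=0$. Moreover $\tau_j-t_1\ge k\ell/2$ and $\alpha\mu\ell\ge500$, so Lemma \ref{lem-track} gives $\|e_{\tau_j}\|\le6R\cdot10^{-5k}$. With \eqref{amp}, we obtain
\begin{equation}\label{step1}
\Big\|\sum_j\lambda_j\bx(\tau_j)\Big\|\le6R\cdot4^{-k}.
\end{equation}

\emph{Step 2: the error recursion in complex time.} Let $\nu=w/16$ and $\eta(s)=a/(w+d+\nu s)$, so that $\eta(t/\nu)=\alpha(d+t)$. For $|s|<1$ we have $\eta(s)=(1+\theta)\alpha(d)$ with $|\theta|\le\frac1{15}$, and in particular $|\eta(s)|\le\rho/2$. Put $\xi_t=e_{d+t}/\Theta$. Expanding \eqref{err} around $\chi$, we get
\begin{equation}\label{xi}
\xi_{t+1}=\sum_{j\ge0}\Psi_j(t/\nu)\,\xi_t^{\otimes j}\qquad(0\le t<\nu/4).
\end{equation}
Here, with $\eta=\eta(s)$ and $\chi=\chi(\eta(s))$,
\begin{gather*}
\Psi_0=-H(\eta)\omega(\eta)/\Theta,\qquad\Psi_1=W-\eta A-\eta g'(\chi),\\
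\Psi_j=-\eta\,\Theta^{j-1}\sum_{l\ge j}\binom ljF_l\big(\chi^{\otimes(l-j)}\otimes\,\cdot\,\big)\qquad(j\ge2).
\end{gather*}
These functions are holomorphic in the unit disk, and $\Psi_1(0)$ is real symmetric. Lemma \ref{lem-hess}(1) and \eqref{lip} give
\begin{equation*}
\|\Psi_1(s)\|\le1-\frac{\alpha(d)\mu}{36}+\frac{16}{15}\cdot\frac{\alpha(d)\mu}{100}\le1-\frac{\alpha\mu}{120}\le1-\frac2w .
\end{equation*}
Next, $\|\Psi_0\|\le2R\,2^{-k}/\Theta$. Since $\|\chi\|\le r/2$, we also have $\|\Psi_j\|\le|\eta|L\,2^{j+1}(\Theta/r)^{j-1}$ for $j\ge2$. By \eqref{cond} and the definition of $\Theta$,
\begin{equation}\label{small}
\sum_{j\ne1}\sup_s\|\Psi_j(s)\|\le w^{-4}.
\end{equation}

\emph{Step 3: linearization.} We make \eqref{xi} linear by Carleman's method of tensor powers \cite{Carl}. In the Hilbert space $\bigoplus_{i\ge0}(\mathbb C^{mn})^{\otimes i}$, let $v_t=(\xi_t^{\otimes i})_{i\ge0}$. Then $\|v_t\|\le2$ by \eqref{cond}. Taking tensor powers of \eqref{xi}, we find $v_{t+1}=(M(t/\nu)+E(t/\nu))v_t$, where
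\begin{equation*}
M(s)=\bigoplus_{i\ge0}\Psi_1(s)^{\otimes i},\qquad E(s)=\sum_{i\ge1}\ \sum_{(j_1,\dots,j_i)\ne(1,\dots,1)}\Psi_{j_1}(s)\otimes\dots\otimes\Psi_{j_i}(s).
\end{equation*}
Each term of $E$ maps the component of order $j_1+\dots+j_i$ to the component of order $i$.

We have $\|M(s)\|\le1$ and $M(0)=M(0)^*$. By \eqref{small}, the series for $E$ converges uniformly in norm, and
\begin{equation*}
\begin{split}
\|E(s)\|&\le\sum_{i\ge1}\Big[\Big(1-\frac2w+w^{-4}\Big)^i-\Big(1-\frac2w\Big)^i\Big]\\
&\le w^{-4}\sum_{i\ge1}i\Big(1-\frac1w\Big)^{i-1}=w^{-2}\le\nu^{-2}.
\end{split}
\end{equation*}
For $v=(v^{(i)})_{i\ge0}$ we define
\begin{equation*}
O(s)v=\frac{v^{(0)}\chi(\eta(s))+\Theta v^{(1)}}{5w^4R}.
\end{equation*}
Then $\|O(s)\|\le1$ and $5w^4R\,O(t/\nu)v_t=\bx(d+t)$. All hypotheses of Theorem \ref{thm-ff} are now verified.

\emph{Step 4: prediction.} For $u=\tau_j-d$ we have $1\le u\le2k\ell=\nu/128$, and so $d^2/(4u)\ge15k$. We apply Lemma \ref{lem-pred} for each $j$ and use \eqref{amp} and \eqref{weights} to get
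\begin{equation*}
\Big\|\sum_{t=0}^Tc_t\bx(t)-\sum_j\lambda_j\bx(\tau_j)\Big\|\le25000^k\cdot160\,w^5R\,e^{-15k}\le C\ell^5\,2^{-k}R .
\end{equation*}
Together with \eqref{step1}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We take $k=\lceil\log_2(C(\alpha\mu)^{-5}/\ep)\rceil$ in Theorem \ref{thm-main}. The two special cases correspond to $\alpha_0=\gamma/L$ and $\alpha_0=\gamma\mu/(4L^2)$.
\end{proof}

\section{Complexity of the last iterate}\label{sec-6}

\begin{proof}[Proof of Theorem \ref{thm-last}]
(1) We choose
\begin{equation*}
f_1(x)=\frac{3\mu}2x^2+\mu x,\qquad f_2(x)=\frac\mu2x^2-\mu x,\qquad W=\begin{pmatrix}1-\gamma/2&\gamma/2\\ \gamma/2&1-\gamma/2\end{pmatrix},
\end{equation*}
and $x_1(0)=x_2(0)=1$. Then $x_*=0$ and $R=2\sqrt2$. Write $x_1(t)=p_t-q_t$ and $x_2(t)=p_t+q_t$. Put $u_t=\mu\alpha(t)$ and $\bar u=2/\kappa$, so that $0\le u_t\le\bar u\le\frac18$. The iteration reads
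\begin{equation*}
p_{t+1}=(1-2u_t)p_t+u_tq_t,\qquad q_{t+1}=(1-\gamma-2u_t)q_t+u_tp_t+u_t,
\end{equation*}
with $p_0=1$ and $q_0=0$. All coefficients are nonnegative, and hence $x_2(t)\ge p_t\ge0$.

Fix $T\ge1$ and let $U_s=\sum_{s\le t<T}u_t$. Using $1-2u_t\ge e^{-6u_t}$ and $1-\gamma-2u_t\ge e^{-2\gamma-6u_t}$, we obtain
\begin{equation}\label{pos}
p_T\ge e^{-6U_0}+\sum_{s<t<T}u_su_t\,e^{-2\gamma(t-s)-6U_s}.
\end{equation}
Going backward from $T$, we cut $\{0,\dots,T-1\}$ into blocks of length $h=\lceil\sqrt{\bar uT/\gamma}\,\rceil$. The earliest block may be shorter.

If $\sum u_t\le2\bar u$ on every block, then $U_0\le2\bar u(T/h+1)$. Otherwise, consider the latest block on which this fails. It has a final segment on which the sum $U=\sum u_t$ lies in $(2\bar u,3\bar u]$. On that segment we have $U_s\le2\bar uT/h+3\bar u$ and
\begin{equation*}
\sum_{s<t}u_su_t\ge\tfrac12U(U-\bar u)\ge\bar u^2.
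\end{equation*}
In both cases \eqref{pos} yields
\begin{equation*}
p_T\ge\bar u^2\exp\Big(-2\gamma h-\frac{12\bar uT}{h}-18\bar u\Big)\ge\frac1{7\kappa^2}\exp\Big(-20\sqrt{\gamma T/\kappa}\Big).
\end{equation*}
The last expression decreases in $T$. It therefore bounds each of $x_2(0),\dots,x_2(T)$ from below, and (1) follows.

(2) Let $h=1+\lceil\gamma^{-1}\log(8\kappa/\ep)\rceil$. We take $\alpha(t)=1/L$ if $h$ divides $t$, and $\alpha(t)=0$ otherwise. One period maps $\bx$ to $\bx^+=W^{h-1}(W\bx-\nabla F(\bx)/L)$. In the notation of Section \ref{sec-2}, put $V=\|p\|+2\|q\|$. Then
\begin{equation*}
\|p^+\|\le\Big(1-\frac1\kappa\Big)\|p\|+\|q\|,\qquad\|q^+\|\le(1-\gamma)^{h-1}(V+R)\le\frac{\ep}{8\kappa}(V+R).
\end{equation*}
Hence $V^+\le(1-\frac1{2\kappa})V+\frac{\ep R}{4\kappa}$. Initially $V\le3R$, so that $\|\bx\|\le V\le\ep R$ after $\lceil2\kappa\log(6/\ep)\rceil$ periods.

The final assertion follows from (1) and (2), because $21\kappa^2\le\ep^{-4/5}$ when $\kappa\ge16$ and $\ep\le\kappa^{-4}$.
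\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} F. Bach, On the effectiveness of Richardson extrapolation in machine learning, arXiv:2002.02835.

\bibitem{BBKW} A. S. Berahas, R. Bollapragada, N. S. Keskar and E. Wei, Balancing communication and computation in distributed optimization, IEEE Trans. Automat. Control 64 (2019), 3141--3155.

\bibitem{Carl} T. Carleman, Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires, Acta Math. 59 (1932), 63--87.

\bibitem{Car} T. K. Carne, A transmutation formula for Markov chains, Bull. Sci. Math. 109 (1985), 399--405.

\bibitem{Ch} W. Choi, A tight bound on the stepsize of the decentralized gradient descent, arXiv:2303.05755.

\bibitem{CK} W. Choi and J. Kim, On the convergence of decentralized gradient descent with diminishing stepsize, revisited, preprint, 2022.

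\bibitem{KSR} D. Kovalev, A. Salim and P. Richt\'arik, Optimal and practical algorithms for smooth and strongly convex decentralized optimization, NeurIPS 2020, arXiv:2006.11773.

\bibitem{MDDSM} P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov and E. Moulines, Refined analysis of federated averaging and federated Richardson--Romberg, arXiv:2412.01389.

\bibitem{NOS} A. Nedi\'c, A. Olshevsky and W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM J. Optim. 27 (2017), 2597--2633.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009), 48--61.

\bibitem{Nei} A. I. Neishtadt, The separation of motions in systems with rapidly rotating phase, J. Appl. Math. Mech. 48 (1984), 133--139.

\bibitem{SV} S. Sachdeva and N. K. Vishnoi, Faster algorithms via approximation theory, Found. Trends Theor. Comput. Sci. 9 (2014), 125--210.

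\bibitem{Sal} H. E. Salzer, A simple method for summing certain slowly convergent series, J. Math. and Phys. 33 (1954), 356--359.

\bibitem{SBBLM} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML 2017, arXiv:1702.08704.

\bibitem{SAB} D. Scieur, A. d'Aspremont and F. Bach, Regularized nonlinear acceleration, Math. Program. 179 (2020), 47--83.

\bibitem{SLWY} W. Shi, Q. Ling, G. Wu and W. Yin, EXTRA: an exact first-order algorithm for decentralized consensus optimization, SIAM J. Optim. 25 (2015), 944--966.

\bibitem{VMD} L. Versini, P. Mangold and A. Dieuleveut, Tight analysis of decentralized SGD: a Markov chain perspective, arXiv:2601.07021.

\bibitem{YLZZ} H. Ye, L. Luo, Z. Zhou and T. Zhang, Multi-consensus decentralized accelerated gradient descent, J. Mach. Learn. Res. 24 (2023), arXiv:2005.00797.

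\bibitem{YLY} K. Yuan, Q. Ling and W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016), 1835--1854.

\end{thebibliography}

\end{document}
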